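\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{One Query Can Match Two on Slowly Varying Losses\\ in Zeroth-order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online zeroth-order (ZO) optimization, two queries per round give the optimal $O(\sqrt{dT})$ regret, and one query in general does not. The LAZO method of Xiao, Ling and Chen skips the second query when an old value looks usable. Its regret theorem needs a symmetry assumption on the trajectory and does not bound the number of queries. We remove the assumption, sharpen the regret, and bound the queries. Let $Q_T$ be the sum of the squared sup-norm changes between consecutive convex Lipschitz losses. Without knowing $Q_T$, our algorithm has regret $\min\{O(\sqrt{dT}),\tilde O(d^{3/2}\sqrt{Q_T}+d^2)\}$ and makes $\tilde O(d^2Q_T+d^3)$ second queries in expectation. The second regret bound is also attained with no second queries at all. It replaces $T$ by $Q_T$ in the best known adversarial one-point rate, and its leading term is optimal up to $d^{1/6}$ and logarithms. These algorithms are explicit but do not run in polynomial time. We also repair LAZO itself, at no extra cost per round, so that its $O(\sqrt{dT})$ bound holds without the symmetry assumption.
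\end{abstract}

\section{Introduction}
Zeroth-order (ZO) methods optimize a loss through its values alone. When each value requires a simulation or an experiment, the number of queries is the main cost.

We study this cost in online convex optimization. Convex losses $f_1,\dots,f_T$ are fixed before play. In round $t$ the learner chooses $x_t$ in a convex set $\X\subset\mathbb R^d$, pays $f_t(x_t)$, and evaluates $f_t$ at one or two points. An algorithm $\mathcal A$ is judged by its regret
\[
\Reg(\mathcal A)\triangleq\E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\X}\sum_{t=1}^Tf_t(x)
\]
and by the number $N_T$ of rounds in which it makes a second query. We call it \emph{strictly one-point} if its only query in each round is $x_t$.

The second query cancels the unknown level of $f_t$, and this permits $O(\sqrt{dT})$ regret \cite{shamir}. Xiao, Ling and Chen \cite{xiao} proposed to use the previous round's value instead whenever it is close to the new one. Their Theorem 1 gives $O(\sqrt{dT})$ regret for this method, LAZO, provided that the sets of directions passing the closeness test are nearly symmetric (their Assumption 4). The theorem does not control $N_T$. Moreover, the test tolerates only changes of order $1/\sqrt T$, so any fixed rate of change defeats it at long horizons. This leads us to ask
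\begin{center}
\emph{How fast can the losses change before the two-point regret requires a second query?}
\end{center}
We show that, up to logarithms, the answer does not shrink with $T$. Changes of order $1/d$ per round can be tolerated, and changes much larger than $d^{-5/6}$ cannot be tolerated by a strictly one-point method. Slower changes give regret below $\sqrt{dT}$.

\subsection{Related works}
Three lines of work bear on our results.

\textbf{One-point ZO.} Spherical smoothing gives $O(T^{3/4})$ regret \cite{flaxman}. Kernel methods \cite{bel} and information-theoretic arguments \cite{lattimore} give $\tilde O(\mathrm{poly}(d)\sqrt T)$. The best adversarial bound is $\tilde O(d^{3/2}\sqrt T)$, due to Bakhtiari, Jamieson, Lattimore and Ratliff \cite{bjlr}. It holds with high probability against adaptive adversaries, in polynomial time. The best lower bound is $\Omega(d^{4/3}\sqrt T)$ \cite{rh}. For a fixed loss observed with noise, exponents slightly below $3/2$ have been reported; see \cite[Section 2]{nd}. None of these upper bounds adapts to the variation of the losses.

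\textbf{ZO with reused feedback.} Subtracting the previous value is the residual feedback of \cite{zhang}, on which LAZO builds. Regret bounds in terms of the total change of the losses are known for multi-armed and linear bandits \cite{weiluo,bllw}, and \cite{mzhang} treats squared changes for finitely many arms. Our replay step is inspired by the bias toward recently played arms in \cite{bllw}. We know of no earlier one-point bound for general convex losses that scales as $\sqrt{Q_T}$ and is otherwise polylogarithmic in $T$.

\textbf{Multi-point ZO.} Two queries give $\sqrt T$ regret \cite{agarwal}, and the optimal rate is $\sqrt{dT}$ \cite{duchi,shamir}. Bounds that adapt to gradient variation appear in \cite{chiang,yu}. For nonlinear losses they use smoothness and two queries in every round.

\subsection{Our contributions}
\begin{itemize}
\item[\bf C1)] We make the LAZO estimator exactly unbiased without changing its query rule. This removes the symmetry assumption (Proposition \ref{prop:slazo}).
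\item[\bf C2)] We give a strictly one-point method, REZO, with regret $\tilde O(d^{3/2}\sqrt{Q_T}+\min\{\sqrt{dT},d^2\})$ (Theorem \ref{thm:one}). A lower bound of order $d^{4/3}\sqrt{Q_T}$ follows from \cite{rh}.
\item[\bf C3)] Our main result combines the two (Theorem \ref{thm:main}). One algorithm has $O(\sqrt{dT})$ regret on every sequence, keeps the bound in C2), and makes $\tilde O(d^2Q_T+d^3)$ second queries.
\end{itemize}
The results in C2) and C3) concern regret and queries, since REZO maintains weights on an exponentially large net. When $Q_T$ is of order $T$, C2) matches the exponent of \cite{bjlr} and does not improve it.

\section{Lazy Queries with Replay}
We first repair LAZO and identify its remaining limitation. We then introduce the \textbf{RE}play \textbf{Z}eroth-\textbf{O}rder method (\textbf{REZO}).

\subsection{Preliminaries}
Let $\mathbb B$ and $\mathbb S$ be the Euclidean unit ball and sphere, and let $\Pi$ be the projection onto $\X$. The letter $C$ denotes universal constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. As in \cite{xiao}, queries may be made in $\X^+\triangleq\X+\delta\mathbb B$, where $\delta\triangleq R\sqrt{d/T}$.

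\begin{assumption}[Lipschitz continuity]\label{as1}
Each $f_t$ is $L$-Lipschitz on $\X^+$.
\end{assumption}
\begin{assumption}[Bounded set]\label{as2}
The set $\X\subset R\mathbb B$ is closed and convex.
\end{assumption}
\begin{assumption}[Convexity]\label{as3}
Each $f_t$ is convex on $\X^+$.
\end{assumption}
Passing to the affine hull, we may assume that $\X$ has nonempty interior.

\begin{definition}[Temporal variation]
Let $v_t\triangleq\sup_{x\in\X}|f_t(x)-f_{t-1}(x)|$ and $Q_T\triangleq\sum_{t=2}^Tv_t^2$. Let $v_t^+$ be the same supremum over $\X^+$.
\end{definition}
No bound on $v_t$ or on $|f_t|$ is assumed. We write $M\in(0,2LR]$ for a known bound on $f_t(x)-f_t(y)$ over all $t$ and $x,y\in\X$. The choice $M=2LR$ is always valid.

\subsection{Observation: A vanishing tolerance}
Fix $\alpha\ge1$, and let $\tau=\alpha LR/\sqrt T$ and $\eta_0=R/(\alpha L\sqrt{dT})$. Draw $u_t$ uniformly from $\mathbb S$, and define the residual
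\[
r_t(u)\triangleq f_t(x_t+\delta u)-f_{t-1}(x_{t-1}+\delta u_{t-1}).
\]
The rule LAZOb of \cite{xiao} observes $r_t(u_t)$. If $|r_t(u_t)|>\tau$, it also queries $x_t-\delta u_t$ and uses the two-point estimator. We keep these queries, but use the two-point estimator only when \emph{both} directions fail the test:
\begin{equation}\label{eq:slazo}
\tilde r_t(u)\triangleq\begin{cases}\frac12\big(r_t(u)-r_t(-u)\big),&\text{if }\min\{|r_t(u)|,|r_t(-u)|\}>\tau,\\ r_t(u),&\text{otherwise.}\end{cases}
\end{equation}
The update is $x_{t+1}=\Pi(x_t-\eta_0g_t)$ with $g_t=\frac d\delta\tilde r_t(u_t)u_t$. The first round uses the two-point estimator. We call this symmetrized method SLAZO.

\begin{proposition}\label{prop:slazo}
Under Assumptions \ref{as1}--\ref{as3}, run SLAZO for at most $T$ consecutive rounds from any point of $\X$. Its expected regret against any fixed $x\in\X$ is at most $11\alpha LR\sqrt{dT}$, and
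\[
\E N_T\le1+\#\{t:v_t^+>\tau/2\}+196\,T/\alpha^2 .
\]
\end{proposition}

The tolerance $\tau$ still vanishes as $T$ grows. On the constant functions $f_t\equiv(-1)^t\tau$, both LAZOb and SLAZO query twice in every round. The cause is the fixed smoothing radius. Raising $\tau$ at the same variance requires raising $\delta$, and smoothing costs $L\delta T$.

\subsection{Key idea: Adaptive exploration and replay}\label{sec:key}
We use an exploration distribution with negligible smoothing cost, and we pay for its variance by replaying good points. Replacing $f_t(x)$ by $f_t(Rx)/(LR)$, we take $L=R=1$ in the algorithm and in all lemmas. Set
\[
\epsilon=\frac M{20dT},\quad\Lambda=\log\frac1\epsilon,\quad\nu=3d\Lambda,\quad a=1-\frac1\nu,\quad c=\frac1{30\sqrt\Lambda},\quad K=5000\Lambda,\quad\Gamma=2\sqrt d\,\nu K .
\]
Thus $\epsilon\le1/(10dT)$, $\Lambda>2$ and $\Gamma=\Theta(d^{3/2}\Lambda^2)$.

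\paragraph{The potential.} Let $\Z\subset\X$ consist of an $\epsilon$-net of size at most $(3/\epsilon)^d$ and the vertices $p_0,\dots,p_d$ of a simplex of maximum volume in $\X$. Let $\underline q(z)=\epsilon$ at these vertices and $\underline q(z)=\epsilon/|\Z|$ elsewhere. Let $\Delta$ be the set of probability vectors $q\ge\underline q$ on $\Z$. For a positive vector $q$ define
\begin{equation}\label{eq:phi}
\phi(q;B,b)\triangleq\sum_{z\in\Z}q(z)^a\sqrt{d^2+\|Bz-b\|^2}-\log\det B,\qquad
\Phi(q)\triangleq\min_{B\succ0,\;b\in\mathbb R^d}\phi(q;B,b).
\end{equation}
This combines a Tsallis-type regularizer \cite{ab} with a determinant problem of the kind that defines Lewis weights \cite{lewis,ls}. Lemma \ref{lem:geo} shows that $\Phi$ is concave and differentiable. Its Bregman divergence is
\[
\D(q',q)\triangleq\Phi(q)+\ip{\nabla\Phi(q)}{q'-q}-\Phi(q').
\]

\paragraph{The exploration.} Given $q\in\Delta$, let $(B,b)$ attain the minimum in \eqref{eq:phi}, and put
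\[
h_z=Bz-b,\qquad\rho_z=\sqrt{d^2+\|h_z\|^2},\qquad\mu=\sum_zq(z)z,\qquad A=c(B+dI)^{-1}.
\]
We explore at $W(G)\triangleq\Pi(\mu+AG)$ with $G\sim\mathcal N(0,I)$. To estimate the loss of $z$, define
\begin{gather*}
\bar z=A^{-1}(z-\mu),\qquad\vartheta_z=q(z)^{a-1}ABh_z/\rho_z,\qquad\omega_z=1+\ip{\vartheta_z}G,\\
\psi_z(G)=\omega_z\big(1+d+\ip G{\bar z-G}\big)-\ip{\vartheta_z}{\bar z-G}.
\end{gather*}
Let $\bar\psi_z$ be $\psi_z$ clipped to $[-K\rho_z,K\rho_z]$, and let $\chi_z\triangleq\bar\psi_z-\E\bar\psi_z$. The function $\psi_z$ acts as a signed kernel. Kernels that depend on the current weights were introduced in \cite{bel}, and Gaussian surrogates are used in \cite{lg,bjlr}.

\paragraph{The replay.} Algorithm \ref{alg} works in blocks of three rounds. It plays two independent points and then repeats one of them, with a small bias toward the better one. If the two observed values differ by $r$, the bias gains an amount proportional to $r^2$, which offsets the variance term of mirror descent. What is not offset is recorded as an observable \emph{charge}. The algorithm doubles its scale $S$ when the charges exceed $S^2$.

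\begin{algorithm}[t]
\caption{REZO. Line 3 is executed only by Lazy REZO, which takes $M=2$.}\label{alg}
\begin{algorithmic}[1]
\State Set $S=S_0\triangleq M/\sqrt d$.
\State \textbf{New epoch:}
\State [If $\Gamma S>\sqrt{dT}$, run SLAZO with $\alpha=1$ on all remaining rounds and stop.]
\State Set $\eta=1/(800K\sqrt d\,S)$, $\kappa=\Gamma/S$ and $q\in\arg\max_\Delta\Phi$.
\While{three rounds $t,t+1,t+2$ remain}
\State Compute $W$ and $\chi_z$ from $q$. Draw independent $G_1,G_2\sim\mathcal N(0,I)$, and set $W_j=W(G_j)$.
\State Play $W_1$ and then $W_2$. Observe $y_1=f_t(W_1)$ and $y_2=f_{t+1}(W_2)$.
\State Set $r=y_1-y_2$, $\bar r=r\mathbf 1\{\kappa|r|\le\frac14\}$, $\pi_1=\frac12-\kappa\bar r$ and $\pi_2=\frac12+\kappa\bar r$.
\State Draw $J\sim\pi$, play $W_J$, and set $\gamma=f_{t+2}(W_J)-y_J$.
\State Set $\hat\ell(z)=\frac32r\big(\chi_z(G_1)-\chi_z(G_2)\big)+\frac\gamma{2\pi_J}\chi_z(G_J)$.
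\State Replace $q$ by $\arg\min_{q'\in\Delta}\{\eta\ip{q'}{\hat\ell}+\D(q',q)\}$.
\State Record the charge $\gamma^2+r^2-\bar r^2$.
\State If the charges of this epoch sum to more than $S^2$, double $S$ and go to line 2.
\EndWhile
\State Play any point of $\X$ in the remaining rounds.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We describe the main obstacle first and then state the guarantees. All proofs are in the supplementary material.

\subsection{Challenge: Distant comparators inflate the variance}
The estimate $\hat\ell(z)$ has size proportional to $\rho_z$, which is very large when $z$ is far from where $q$ concentrates. The usual analysis of exponential weights would pay for $\sum_zq(z)\rho_z^2$, but only the first moment is under control. The methods of \cite{bel,bjlr} handle distant points with focus regions and restart tests. Our potential instead has curvature at $z$ proportional to $\rho_z$, so the first moment suffices.

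\begin{lemma}[Geometry]\label{lem:geo}
The minimizer in \eqref{eq:phi} exists and is unique. The function $\Phi$ is concave and differentiable, with $\partial_z\Phi(q)=aq(z)^{a-1}\rho_z$. For $q\in\Delta$,
\begin{gather}
\sum_zq(z)^a\frac{h_z}{\rho_z}=0,\qquad\sum_zq(z)^a\frac{zh_z^\top}{\rho_z}=B^{-1},\label{eq:stat}\\
\sum_zq(z)\rho_z\le4d,\qquad d\le\rho_z\le\epsilon^{-2},\qquad\max_\Delta\Phi-\Phi(q)\le7d\Lambda.\label{eq:size}
\end{gather}
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
Let $q,q'\in\Delta$, and compute $\rho_z$ from $q$. If $|\ell(z)|\le m\rho_z$ for all $z$ and $\eta m\le1/10$, then
\[
\ip{q-q'}\ell-\D(q',q)/\eta\le\min\{10\eta d\nu m^2,\;d/\eta\}.
\]
\end{lemma}

\subsection{Results in online convex optimization}
Assumptions \ref{as1}--\ref{as3} are in force below. The next lemma reduces the problem to linear losses on $\Delta$ with negligible bias.

\begin{lemma}[Bias]\label{lem:bias}
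Fix $q\in\Delta$ and let $\ell_t(z)\triangleq\E[\chi_z(G)f_t(W(G))]$. For every $z\in\Z$,
\[
\E f_t(W(G))-f_t(z)\le\ip q{\ell_t}-\ell_t(z)+C\epsilon .
\]
\end{lemma}

The replay produces a negative term, which leaves only the charges to be paid in each epoch.

\begin{lemma}[Replay]\label{lem:replay}
Conditionally on the history before a block, $\E\hat\ell=\ell_t+\ell_{t+1}+\ell_{t+2}$ and
\[
\E f_{t+2}(W_J)\le\E f_{t+2}(W(G))-\tfrac\kappa2\E\bar r^2+4\kappa\,\E\min\{\gamma^2,S^2\}.
\]
\end{lemma}

\begin{lemma}[One epoch]\label{lem:epoch}
Conditionally on the history before an epoch of scale $S$, the expected regret of its blocks against any fixed $x\in\X$ is at most $C\Gamma S$.
\end{lemma}

Bounding the final scale gives our two theorems. We state them for general $L$ and $R$.

\begin{theorem}[One query per round]\label{thm:one}
Suppose that Assumptions \ref{as1}--\ref{as3} hold with $\X$ in place of $\X^+$. Let $\Lambda=\log(20dTLR/M)$ and $\sigma=\min\{M,LR/d\}$. REZO is strictly one-point and satisfies
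\begin{equation}\label{eq:general}
\Reg(\texttt{REZO})\le C\Lambda^2\Big(d^{3/2}\sqrt{Q_T}+dM+\sigma\min\{d^{3/2}\sqrt T,\;\Lambda^2d^3\}\Big).
\end{equation}
In particular, with $M=2LR$,
\begin{equation}\label{eq:lip}
\Reg(\texttt{REZO})\le C\Lambda^2\Big(d^{3/2}\sqrt{Q_T}+LR\min\{\sqrt{dT},\;\Lambda^2d^2\}\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Main result]\label{thm:main}
Suppose that Assumptions \ref{as1}--\ref{as3} hold, and let $\Lambda=\log(10dT)$. Lazy REZO, given only $\X,T,L,R$, satisfies
\begin{align*}
\Reg(\texttt{Lazy REZO})&\le C\min\Big\{LR\sqrt{dT},\;\Lambda^2d^{3/2}\sqrt{Q_T}+\Lambda^4d^2LR\Big\},\\
\E N_T&\le T_0\triangleq C\Big(\Lambda^4d^2\frac{Q_T}{L^2R^2}+\Lambda^8d^3\Big).
\end{align*}
If $T\ge T_0$, then $N_T=0$ with probability at least $1-T^{-200}$.
\end{theorem}

The first term of the minimum is the conclusion of \cite[Theorem 1]{xiao}, now without the symmetry assumption. If $T\ge C\Lambda^8d^3$ and every $v_t$ is at most $LR/(C\Lambda^2d)$, this regret is reached, with high probability, without any second query. At the tolerance of LAZO, $v_t=O(LR/\sqrt T)$, the regret falls to $\tilde O(d^2LR)$, which is polylogarithmic in $T$.

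\subsection{Limits of one-point methods}
Rescaling the lower bound of \cite{rh} shows that the dependence on $Q_T$ is the right one.

\begin{proposition}\label{prop:lower}
Let $\X=\mathbb B$, $L=R=1$, $d\ge C$, $T\ge Cd^{10/3}$ and $0<Q\le T$. Every strictly one-point algorithm has regret at least $d^{4/3}\sqrt Q/C$ on some sequence that satisfies Assumptions \ref{as1}--\ref{as3} and has $Q_T\le Q$.
\end{proposition}

At long horizons, the largest $Q_T$ for which a strictly one-point method can guarantee $O(\sqrt{dT})$ regret therefore lies between $\tilde\Omega(T/d^2)$ and $O(T/d^{5/3})$.

\section{Extension to Bounded Losses}
Since $\sigma\le M$, the bound \eqref{eq:general} grows only logarithmically with $L$ for fixed $M$. We can therefore drop Lipschitz continuity and cover the loss class of \cite{bjlr}.

\begin{corollary}\label{cor:bounded}
Let $T\ge2$, and let the losses be convex functions from a convex body in $\mathbb R^d$ to $[0,1]$. There is a strictly one-point algorithm that does not know $Q_T$ and has regret at most
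\[
Cd^{3/2}\log^2(dT)\Big(\sqrt{Q_T}+\min\{\sqrt T,\;d^{3/2}\log^2(dT)\}\Big).
\]
\end{corollary}
Here $Q_T\le T$. For fixed loss sequences, the bound is thus never worse than the rate $\tilde O(d^{3/2}\sqrt T)$, and it is smaller once $Q_T$ and $d^3\log^4(dT)$ are small compared with $T$.

\section{Conclusions}
Lazy queries achieve the two-point regret without any symmetry assumption. With adaptive exploration and replay, the second query is unnecessary up to a rate of change that depends only logarithmically on the horizon, and the regret scales with $\sqrt{Q_T}$. Two questions remain open: i) attaining Theorem \ref{thm:main} in polynomial time, and ii) closing the gap between the exponents $4/3$ and $3/2$.

\clearpage
\appendix
\begin{center}{\large\bf Supplementary Material}\end{center}
We take $L=R=1$ throughout, except in the proof of Corollary \ref{cor:bounded}.

\section{Proof of Proposition \ref{prop:slazo}}
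\paragraph{Bias.} Let $f_{\delta,t}(x)$ be the average of $f_t$ over $x+\delta\mathbb B$. It is convex, and $f_t\le f_{\delta,t}\le f_t+\delta$ on $\X$. By \cite{flaxman}, $\nabla f_{\delta,t}(x)=\frac d\delta\E[uf_t(x+\delta u)]$ for $u$ uniform on $\mathbb S$.

The condition in \eqref{eq:slazo} is invariant under $u\mapsto-u$. In both cases, therefore, $\tilde r_t(u)-\tilde r_t(-u)=r_t(u)-r_t(-u)$. Conditionally on the past,
\[
\E g_t=\frac d{2\delta}\E\big[u\big(\tilde r_t(u)-\tilde r_t(-u)\big)\big]=\frac d\delta\E[ur_t(u)]=\nabla f_{\delta,t}(x_t).
\]

\paragraph{Second moment.} By the Poincar\'e inequality, a $1$-Lipschitz function on $\mathbb S$ has variance at most $2/d$. (The case $d=1$ is immediate.) Let $\bar f_t(x)=\E f_t(x+\delta u)$ and $\xi_t=f_t(x_t+\delta u_t)-\bar f_t(x_t)$. Then $\|\xi_t\|_2\le\sqrt{2/T}$. Each case of \eqref{eq:slazo} gives $|\tilde r_t(u)|\le\tau+|r_t(u)-r_t(-u)|$. Hence
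\[
\|\tilde r_t(u_t)\|_2\le(\alpha+2\sqrt2)/\sqrt T\le4\alpha/\sqrt T,\qquad\E\|g_t\|^2\le16\alpha^2d .
\]
The mean and the second moment bound also hold in the first round.

\paragraph{Regret and queries.} The standard bound for projected gradient descent on the functions $f_{\delta,t}$ gives regret at most
\[
2/\eta_0+8\eta_0\alpha^2dT+\delta T\le11\alpha\sqrt{dT}.
\]
After the first round, $|r_t(u_t)|\le v_t^++Y_t$, where $Y_t=|\xi_t|+|\xi_{t-1}|+\eta_0\|g_{t-1}\|$ and $\|Y_t\|_2\le7/\sqrt T$. If $v_t^+\le\tau/2$, a second query requires $Y_t>\tau/2$. By Markov's inequality this has probability at most $196/\alpha^2$. \qed

\section{Proofs of the results for REZO}
Since $|\Z|\le(4/\epsilon)^d$, every $q\in\Delta$ has $\log(1/q(z))\le\nu$. Consequently
\begin{equation}\label{eq:qa}
q(z)\le q(z)^a\le e\,q(z).
\end{equation}

\subsection{Proof of Lemma \ref{lem:geo}}
The function $\phi(q;\cdot)$ is strictly convex. Because the $p_i$ are affinely independent, $\sum_i\|Bp_i-b\|$ is a norm on pairs $(B,b)$. Thus $\phi\to\infty$ when $(B,b)$ diverges or $B$ approaches a singular matrix, locally uniformly in $q$. The minimizer therefore exists, is unique, and stays locally in a compact set. As an infimum of concave functions, $\Phi$ is concave. Danskin's theorem gives its gradient.

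Extend $\phi$ to all invertible matrices by using $\log|\det B|$. It is then invariant under $(B,b)\mapsto(OB,Ob)$ for orthogonal $O$. By the polar decomposition, the minimizer over $B\succ0$ is also a minimizer over all invertible $B$. Setting the derivatives in $b$ and $B$ to zero gives \eqref{eq:stat}.

Multiply the second identity of \eqref{eq:stat} by $B$, take the trace, and use the first identity. This gives $\sum_zq(z)^a\|h_z\|^2/\rho_z=d$. Since $\rho_z\le d+\|h_z\|^2/\rho_z$, \eqref{eq:qa} yields
\[
\sum_zq(z)\rho_z\le ed+d\le4d .
\]

Write $z=\sum_i\lambda_ip_i$ with $\sum_i\lambda_i=1$. Replacing $p_i$ by $z$ multiplies the volume of the simplex by $|\lambda_i|$, so $|\lambda_i|\le1$. The map $z\mapsto h_z$ is affine and $q(p_i)\ge\epsilon$. Therefore
\[
\|h_z\|\le\sum_i\rho_{p_i}\le4d/\epsilon,\qquad\rho_z\le5d/\epsilon\le\epsilon^{-2}.
\]
Finally, $\Phi(q)\ge-\log\det B$. For any $q'\in\Delta$ it follows that
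\[
\Phi(q')\le\phi(q';\epsilon B,\epsilon b)\le e\sqrt{17}\,d+d\Lambda-\log\det B\le\Phi(q)+7d\Lambda .\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:stab}}
Let $(B,b)$ be the minimizer at $q$. Then $\D\triangleq\D(q',q)=\D_1+\D_2$, where
\[
\D_1=\sum_z\rho_z\Big(q(z)^a+aq(z)^{a-1}\big(q'(z)-q(z)\big)-q'(z)^a\Big),\qquad\D_2=\phi(q';B,b)-\Phi(q').
\]
Both terms are nonnegative. For $0<x\le1$ we have $a(1-a)x^{a-2}\ge1/(2\nu x)$, so Taylor's theorem gives
\begin{equation}\label{eq:d1}
\D_1\ge\frac1{4\nu}\sum_z\rho_z\frac{(q'(z)-q(z))^2}{q'(z)+q(z)}.
\end{equation}
Next, $\rho_z-\sqrt{d^2+\|h_z\|^2/4}\ge\max\{0,\rho_z/2-d\}$. Together with \eqref{eq:qa}, this gives
\[
\D_2\ge\phi(q';B,b)-\phi(q';B/2,b/2)\ge\frac12\sum_zq'(z)\rho_z-d-d\log2 .
\]
By \eqref{eq:size}, it follows that $\sum_z\rho_z(q(z)+q'(z))\le8d+2\D$.

Put $U=\sum_z\rho_z|q'(z)-q(z)|$. The last bound, \eqref{eq:d1} and the Cauchy--Schwarz inequality show that
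\[
U\le8d+2\D,\qquad U^2\le4\nu\D\,(8d+2\D).
\]
It suffices to bound $mU-\D/\eta$. The first inequality bounds it by $8dm\le d/\eta$. If $\D\ge d$, then $U\le10\D$ and $mU-\D/\eta\le0$. If $\D<d$, then $U^2\le40d\nu\D$, and
\[
mU-\D/\eta\le mU-\frac{U^2}{40\eta d\nu}\le10\eta d\nu m^2.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:bias}}
Let $X=\mu+AG$ and $W=\Pi X$. The function $f(x)=\min_{y\in\X}\{f_t(y)+\|x-y\|\}$ is convex and $1$-Lipschitz on $\mathbb R^d$, and it equals $f_t$ on $\X$. Since $\E\chi_z=0$, the claim is unchanged when a constant is added to $f_t$. We may thus assume that $\E f(X)=0$. The Gaussian Poincar\'e inequality then gives $\|f(X)\|_2\le\|A\|\le1$.

We have $\|AB\|\le c$, $\|B(z-\mu)\|\le\rho_z+4d$ and $\|z-\mu\|\le2$. Hence
\begin{equation}\label{eq:norms}
\|\vartheta_z\|\le ec\le\frac1{10\sqrt\Lambda},\qquad\|\bar z\|\le\frac{7\rho_z}c=210\sqrt\Lambda\,\rho_z .
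\end{equation}

\paragraph{Step 1: the Gaussian point is almost feasible.} By \eqref{eq:stat}, $\sum_zq(z)\vartheta_z=0$ and $\sum_zq(z)z\vartheta_z^\top=B^{-1}BA=A$. For every $G$, therefore,
\begin{equation}\label{eq:mix}
\sum_zq(z)\omega_z=1,\qquad\sum_zq(z)\omega_zz=X.
\end{equation}
Let $\omega_z^\pm$ be the positive and negative parts of $\omega_z$. By \eqref{eq:norms}, $\mathbb P(\omega_z<0)\le\epsilon^{50}$. H\"older's inequality gives
\[
\|\omega_z^-\|_2\le\|\ip{\vartheta_z}G\|_4\,\epsilon^{50/4}\le\epsilon^{12}.
\]
So $\zeta\triangleq\sum_zq(z)\omega_z^-$ satisfies $\|\zeta\|_2\le\epsilon^{12}$. The point $Y=\sum_zq(z)\omega_z^+z/(1+\zeta)$ lies in $\X$, and $X-Y=\zeta Y-\sum_zq(z)\omega_z^-z$. As $\X\subset\mathbb B$,
\begin{equation}\label{eq:feas}
|f(W)-f(X)|\le\|X-W\|\le\|X-Y\|\le2\zeta .
\end{equation}

\paragraph{Step 2: an ideal surrogate.} The gradient $\nabla f(X)$ exists almost surely. Define
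\[
s(z)\triangleq\E\big[\omega_z\big(f(X)+\ip{\nabla f(X)}{z-X}\big)\big].
\]
By \eqref{eq:mix}, $\ip qs=\E f(X)$. The gap $\beta_z=f(z)-f(X)-\ip{\nabla f(X)}{z-X}$ satisfies $0\le\beta_z\le2\|z-X\|\le4+4\zeta$. Since $\E\omega_z=1$,
\[
s(z)=f(z)-\E[\omega_z\beta_z]\le f(z)+\E[\omega_z^-\beta_z]\le f(z)+C\epsilon^{12}.
\]
Combining these facts with \eqref{eq:feas}, we obtain
\begin{equation}\label{eq:ideal}
\E f(W)-f(z)\le\ip qs-s(z)+C\epsilon^{12}.
\end{equation}

Now $z-X=A(\bar z-G)$. The polynomial vector field $V(G)=\omega_z(\bar z-G)$ has divergence $\ip{\vartheta_z}{\bar z-G}-d\omega_z$. Gaussian integration by parts, applied to the Lipschitz function $G\mapsto f(\mu+AG)$, gives
\[
s(z)=\E\big[f(X)\big(\omega_z+\ip GV-\operatorname{div}V\big)\big]=\E[f(X)\psi_z].
\]

\paragraph{Step 3: clipping.} By \eqref{eq:norms} and Gaussian concentration, with probability at least $1-5\epsilon^{50}$,
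\[
|\ip{\vartheta_z}G|\le1,\qquad|\ip{\bar z}G|\le2100\Lambda\rho_z,\qquad\|G\|\le\sqrt d+10\sqrt\Lambda .
\]
On this event $|1+d-\|G\|^2|\le201\Lambda\rho_z$, and so
\[
|\psi_z|\le2(201+2100)\Lambda\rho_z+21\rho_z+1\le K\rho_z .
\]
Gaussian moment bounds and \eqref{eq:size} give $\|\psi_z\|_4\le C\sqrt\Lambda\rho_z\le C\epsilon^{-3}$. H\"older's inequality then gives $\|\psi_z-\bar\psi_z\|_2\le C\epsilon^9$. Also $|\chi_z|\le2K\rho_z\le C\epsilon^{-3}$. Using $\E f(X)=0$ and \eqref{eq:feas},
\[
|\ell_t(z)-s(z)|\le\big|\E[\chi_z(f(W)-f(X))]\big|+\big|\E[(\bar\psi_z-\psi_z)f(X)]\big|\le C\epsilon^9 .
\]
This holds for every $z$. Substituting it into \eqref{eq:ideal} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:replay}}
Let $\gamma_j=f_{t+2}(W_j)-y_j$, so that $\gamma=\gamma_J$. Since $G_1,G_2$ are independent and $\E\chi_z=0$,
\[
\E\big[r\big(\chi_z(G_1)-\chi_z(G_2)\big)\big]=\ell_t(z)+\ell_{t+1}(z).
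\]
Averaging over $J$ first,
\[
\E\Big[\frac\gamma{2\pi_J}\chi_z(G_J)\Big]=\frac12\sum_{j=1}^2\E[\gamma_j\chi_z(G_j)]=\ell_{t+2}(z)-\frac{\ell_t(z)+\ell_{t+1}(z)}2 .
\]
These two identities prove the first claim.

Given $G_1,G_2$, the mean of $f_{t+2}(W_J)$ is $\frac12(f_{t+2}(W_1)+f_{t+2}(W_2))-\kappa\bar rH$, where
\[
H=f_{t+2}(W_1)-f_{t+2}(W_2)=r+\gamma_1-\gamma_2 .
\]
We claim that
\begin{equation}\label{eq:gain}
-\kappa\bar rH+\tfrac\kappa2\bar r^2\le\kappa\sum_{j=1}^2\min\{\gamma_j^2,S^2\}.
\end{equation}
Since $\bar rr=\bar r^2$, the left side equals $-\frac\kappa2\bar r^2-\kappa\bar r(\gamma_1-\gamma_2)$, which is at most $\kappa(\gamma_1^2+\gamma_2^2)$. This proves \eqref{eq:gain} when both $|\gamma_j|\le S$. Otherwise the right side is at least $\kappa S^2=\Gamma S$. The left side is at most $M/4+1/(32\kappa)\le\Gamma S$, because $|H|\le M\le\sqrt d\,S$ and $\kappa|\bar r|\le1/4$.

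Finally $\pi_j\ge1/4$, so the right side of \eqref{eq:gain} is at most $4\kappa\,\E[\min\{\gamma^2,S^2\}\mid G_1,G_2]$. \qed

\subsection{Proof of Lemma \ref{lem:epoch}}
For a block, let $v=\max\{v_{t+1},v_{t+2}\}$. Call the block \emph{tame} if $v\le2S+2M$. Given $S$, this depends only on the loss sequence.

\paragraph{A block that is not tame ends the epoch.} For all $x,y\in\X$ and every round $i\ge2$, we have $|f_i(x)-f_{i-1}(y)|\ge v_i-2M$. Consecutive observations within a block differ by at most $|r|+|\gamma|$. A block that is not tame therefore has $|r|+|\gamma|>2S$. Then either $|\gamma|>S$, or $|r|>S$ and hence $\bar r=0$. In both cases its charge exceeds $S^2$.

So the epoch consists of tame blocks $k=1,\dots,n$, followed by at most one other block, whose regret is at most $3M$. The event $\{k\le n\}$ is determined by the history before block $k$.

\paragraph{Reduction to mirror descent.} Choose $z^*\in\Z$ within $\epsilon$ of $x$. Let $q^*\in\Delta$ be $\underline q$ with all the remaining mass added at $z^*$. The mass of $\underline q$ is at most $(d+2)\epsilon$, so $\sum_zq^*(z)f_t(z)\le f_t(x)+7d\epsilon$.

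Apply Lemma \ref{lem:bias}, averaged over $z\sim q^*$, and Lemma \ref{lem:replay} to each tame block, conditionally on its past. Since $d\epsilon T\le M$, the expected regret of the epoch is at most $CM+\E F$, where
\[
F=\sum_{k=1}^n\Big(\ip{q_k-q^*}{\hat\ell_k}-\tfrac\kappa2\bar r_k^2+4\kappa\min\{\gamma_k^2,S^2\}\Big).
\]

\paragraph{A pathwise bound on $F$.} The optimality condition for $q_{k+1}$ gives
\[
\eta\ip{q_{k+1}-q^*}{\hat\ell_k}\le\D(q^*,q_k)-\D(q^*,q_{k+1})-\D(q_{k+1},q_k).
\]
As $q_1$ maximizes $\Phi$, we have $\D(q^*,q_1)\le\Phi(q_1)-\Phi(q^*)\le7d\Lambda$. Summing over $k$,
\[
\sum_{k=1}^n\ip{q_k-q^*}{\hat\ell_k}\le\frac{7d\Lambda}\eta+\sum_{k=1}^nP_k,\qquad P_k\triangleq\ip{q_k-q_{k+1}}{\hat\ell_k}-\frac{\D(q_{k+1},q_k)}\eta .
\]
The bounds $|\chi_z|\le2K\rho_z$ and $\pi_J\ge1/4$ give $|\hat\ell_k(z)|\le m_k\rho_z$ with $m_k=6K(|r_k|+|\gamma_k|)$. In a tame block,
\[
|r_k|+|\gamma_k|\le3v+M\le6S+7M\le13\sqrt d\,S,
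\]
so $\eta m_k\le1/10$. Lemma \ref{lem:stab} now gives $P_k\le d/\eta$ and
\[
P_k\le720\eta d\nu K^2(r_k^2+\gamma_k^2)\le\tfrac\kappa2(r_k^2+\gamma_k^2).
\]
Use the former bound for $k=n$ and the latter for $k<n$. The charges of the blocks $k<n$ sum to at most $S^2$. Therefore
\[
F\le\frac{7d\Lambda+d}\eta+4\kappa S^2+5\kappa\sum_{k<n}(\gamma_k^2+r_k^2-\bar r_k^2)\le\frac{8d\Lambda}\eta+9\kappa S^2\le C\Gamma S .
\]
Since $M\le\Gamma S$, the lemma follows. \qed

\subsection{The final scale}
Let $S_\infty$ be the last value taken by $S$, and put $S_*\triangleq\sqrt{6Q_T}+\sigma\min\{\sqrt T,8\Gamma\}$, where $\sigma=\min\{M,1/d\}$.

\begin{lemma}\label{lem:scale}
For both versions of Algorithm \ref{alg}, $S_\infty\le S_0+2S_*$ with probability at least $1-T\epsilon^{225}$. Moreover, $\E S_\infty\le2S_0+2S_*$.
\end{lemma}
\begin{proof}
Since $\|A\|\le c/d$, the difference $f_t(W_1)-f_t(W_2)$ is a centered, $(\sqrt2c/d)$-Lipschitz function of $(G_1,G_2)$. Its absolute value is always at most $M$. By Gaussian concentration, it exceeds $1/d$ with probability at most $2e^{-1/(4c^2)}=2\epsilon^{225}$. There are at most $T/3$ blocks. Hence, on an event $\Omega$ of probability at least $1-T\epsilon^{225}$, every block has $|r|\le v_{t+1}+\sigma$. We also always have $\gamma^2\le2(v_{t+1}^2+v_{t+2}^2)$.

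Work on $\Omega$, and consider an epoch of scale $S$ that ends by doubling. Its charges sum to at most $4Q_T+T\sigma^2$, so $S\le2\sqrt{Q_T}+\sigma\sqrt T$. Suppose in addition that $S\ge8\Gamma\sigma$. Then $r\ne\bar r$ implies $|r|>S/(4\Gamma)\ge2\sigma$, and hence $|r|\le2v_{t+1}$. In that case the charges sum to at most $6Q_T$. Thus also $S\le\max\{8\Gamma\sigma,\sqrt{6Q_T}\}$. The two bounds give $S\le S_*$, which proves the first claim.

Outside $\Omega$, the first of these bounds holds with $M$ in place of $\sigma$. So $S_\infty\le S_0+2S_*+2M\sqrt T\,\mathbf 1_{\Omega^c}$. The last term has mean at most $2MT^{3/2}\epsilon^{225}\le S_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
The minimizer of $\sum_tf_t$ is deterministic, so Lemma \ref{lem:epoch} applies to it in every epoch. The scales of the epochs sum to at most $2S_\infty$, and at most two rounds lie outside the blocks. By Lemma \ref{lem:scale},
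\[
\Reg(\texttt{REZO})\le C\Gamma\,\E S_\infty+2M\le C\Gamma(S_0+S_*),
\]
which is \eqref{eq:general}. Only values of the losses on $\X$ have been used.

For $M=2$ we have $\sigma=1/d$. If $T\ge d$, then $d\le\min\{\sqrt{dT},d^2\}$ and \eqref{eq:lip} follows. If $T<d$, it follows from the trivial bound $\Reg\le2T$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Every epoch that passes line 3 has $\Gamma S\le\sqrt{dT}$. The values of $\Gamma S$ over these epochs therefore sum to at most $2\min\{\Gamma S_\infty,\sqrt{dT}\}$.

If SLAZO is called, then $\Gamma S_\infty>\sqrt{dT}$. By Proposition \ref{prop:slazo}, its conditional expected regret is then at most $11\sqrt{dT}=11\min\{\Gamma S_\infty,\sqrt{dT}\}$. Together with Lemmas \ref{lem:epoch} and \ref{lem:scale}, this gives
\[
\Reg(\texttt{Lazy REZO})\le C\,\E\min\{\Gamma S_\infty,\sqrt{dT}\}+4\le C\min\{\Gamma(S_0+2S_*),\sqrt{dT}\}.
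\]
Here $M=2$ and $\sigma=1/d$, so
\begin{equation}\label{eq:final}
\Gamma(S_0+2S_*)\le C\big(\Lambda^2d^{3/2}\sqrt{Q_T}+\Lambda^4d^2\big).
\end{equation}
This proves the regret bound.

Choose the constant in $T_0$ so that the right side of \eqref{eq:final} is at most $\sqrt{dT_0}$. If $T\ge T_0$, Lemma \ref{lem:scale} shows that SLAZO is called with probability at most $T\epsilon^{225}\le T^{-200}$. Only SLAZO makes second queries, so $\E N_T\le1\le T_0$. If $T<T_0$, then $N_T\le T<T_0$. \qed

\section{Proofs of the lower bound and the extension}
\subsection{Proof of Proposition \ref{prop:lower}}
We use \cite[Theorem 2]{rh}, which states the following. There is a universal $c_0>0$ such that, for $d\ge C$ and $T\ge Cd^{10/3}$, every learner on $\mathbb B$ that observes $f(x_t)+Z_t$, with independent standard Gaussians $Z_t$, has
\[
\E\sum_{t=1}^T\Big(f(x_t)-\min_{\mathbb B}f\Big)\ge c_0d^{4/3}\sqrt T
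\]
for some convex $1$-Lipschitz $f$. Such an $f$ extends to $\mathbb R^d$ as in the proof of Lemma \ref{lem:bias}.

Let $\lambda=\sqrt{Q/(16T)}\le1$ and $f_t=\lambda(f+Z_t)$. A strictly one-point algorithm run on these losses is a learner of the above kind. The offsets cancel in the regret. So for some $f$, its regret averaged over $Z$ is at least $\lambda c_0d^{4/3}\sqrt T$.

We have $Q_T\le4\lambda^2\|Z\|^2\le Q$ unless $\|Z\|>2\sqrt T$. That event has probability at most $e^{-T/2}$ and contributes at most $2\lambda Te^{-T/2}$ to the average. Hence some realization of $Z$ with $Q_T\le Q$ has regret at least $\frac12\lambda c_0d^{4/3}\sqrt T=\frac{c_0}8d^{4/3}\sqrt Q$. \qed

\subsection{Proof of Corollary \ref{cor:bounded}}
By John's theorem, after an affine change of variables the body $\mathcal K$ satisfies $\mathbb B\subset\mathcal K\subset d\mathbb B$. Let $\X=(1-1/T)\mathcal K$. Then $\X+\mathbb B/T\subset\mathcal K$, so every convex $f_t:\mathcal K\to[0,1]$ is $T$-Lipschitz on $\X$.

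Convexity also gives $f_t((1-1/T)x)\le f_t(x)+1/T$ for $x\in\mathcal K$. Restricting to $\X$ therefore adds at most $1$ to the regret, and it does not increase $Q_T$. Now apply \eqref{eq:general} with $L=T$, $R=d$ and $M=1$, so that $\sigma=1$ and $\Lambda\le C\log(dT)$. \qed

\end{document}
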